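# A One-Observation Proof of Exact Bayesian Model Averaging for Tree Augmented Naive Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cerquides and López de Mántaras proved that Bayesian averaging over Tree Augmented Naive Bayes (TAN) models can be done exactly when the observations are discrete, complete and independent given the model, and the prior is decomposable. The probability of an observation is then given by a determinant, and the posterior is again decomposable, with explicit hyperparameters. In this paper we derive both statements, under the same assumptions, from one identity about a single observation. Integrating the identity gives the prediction formula, and iterating it gives the posterior. The proof computes no marginal likelihood of a dataset and uses no theory of hyper Markov laws. We include short proofs of the two classical facts it needs.

## 1. Introduction

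A TAN classifier (Friedman, Geiger, & Goldszmidt, 1997) extends Naive Bayes by joining the attributes with a tree. A dataset seldom singles out one tree, so it is natural to average over all trees and all their parameters. With $n$ attributes there are $n^{n-2}$ trees, and the average cannot be found by listing them.

For tree belief networks, Meilă and Jaakkola (2000) overcame this difficulty by introducing decomposable priors and applying the matrix tree theorem. Cerquides and López de Mántaras (2003, 2005) carried the method over to TAN. Their main result consists of a prediction formula and a rule for updating the prior, which the 2003 paper proves by two separate calculations with products of Gamma functions. Later, Schwaller, Robin, and Stumpf (2019) derived the posterior over trees in a more general setting from the hyper Markov theory of Dawid and Lauritzen (1993).

In this paper we show that one small calculation suffices for both parts. As in the original result, we assume complete discrete data, sampled independently from a TAN model with a decomposable prior. To predict an observation $x$, the known formula multiplies each edge weight $\beta_{u,v}$ by a factor $h^x_{u,v}$. Our proof rests on the fact that *these modified weights are already the posterior weights after seeing $x$*. It is therefore enough to multiply the prior by the likelihood of one observation.

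The ingredients are classical. Processing cases one at a time is standard for a fixed network (Spiegelhalter & Lauritzen, 1990), and Heckerman, Geiger, and Chickering (1995) derive the Bayesian Dirichlet score in that way. Rewriting a directed tree product symmetrically is a familiar property of the distributions of Chow and Liu (1968), and is used in the earlier proofs too. Our contribution is to apply the single-case update to structure and parameters jointly, so that one identity replaces both calculations.

Section 2 fixes the notation. Section 3 states the two parts of the result and the identity behind them. Section 4 compares the proof with earlier ones, and section 5 concludes. Appendix A proves the two classical facts, and appendix B contains the proof itself.

## 2. Tree Augmented Naive Bayes

We stay close to the notation of Cerquides and López de Mántaras (2003), cited below as CLM.

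### 2.1 Observations and Counts

The attributes $A_1,\dots,A_n$ and the class $C$ are nonempty finite sets, and $V=\{1,\dots,n\}$. An *observation* is a tuple $x=(x_1,\dots,x_n,x_C)\in A_1\times\dots\times A_n\times C$. A *dataset* $\mathcal D$ is a finite list of observations.

We write $N_{v,u,C}(j,i,c)$ for the number of observations in $\mathcal D$ with $x_v=j$, $x_u=i$ and $x_C=c$. The tables $N_{u,C}$ and $N_C$ and the total $N$ are defined in the same way, and $\mathbf N$ denotes the whole collection. An observation $x$ falls in exactly one cell of each table, and we use $x$ as shorthand for that cell. For instance, $N_{u,C}(x)=N_{u,C}(x_u,x_C)$.

### 2.2 TAN Models

Let $\mathcal E$ be the set of undirected spanning trees on $V$. For each $E\in\mathcal E$ fix an arbitrary root $\rho=\rho_E$ and direct the edges away from it. We write $uv\in E$ for an edge and $u\to v$ for the corresponding arc.

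A *TAN model* is a pair $M=(E,\Theta)$. Here $\Theta$ consists of the probability vectors $\theta_C(\cdot)$, $\theta_{\rho|C}(\cdot,c)$ and $\theta_{v|u,C}(\cdot,i,c)$, for all $c\in C$, all arcs $u\to v$ and all $i\in A_u$. Given $M$, observations are independent, with

$$
P(x\mid M)=\theta_C(x_C)\,\theta_{\rho|C}(x_\rho,x_C)\prod_{u\to v}\theta_{v|u,C}(x_v,x_u,x_C). \tag{1}
$$

Integrating over $M$ means integrating over $\Theta$ and summing over $E$.

### 2.3 Dirichlet Distributions

For a positive vector $a=(a_1,\dots,a_r)$, the Dirichlet distribution on probability vectors of length $r$ has density

$$
D(\theta;a)=\frac{\Gamma(a_1+\dots+a_r)}{\Gamma(a_1)\cdots\Gamma(a_r)}\prod_{k=1}^r\theta_k^{a_k-1}. \tag{2}
$$

## 3. Development of the Averaged Classifier

We first recall the priors, then state the two parts of the result of CLM, and finally state the identity that implies both.

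### 3.1 Decomposable Distributions

A decomposable distribution has two hyperparameters. The first is a family $\beta$ of edge weights $\beta_{u,v}=\beta_{v,u}\ge0$, for $u\ne v$, such that

$$
Z_\beta=\sum_{E\in\mathcal E}\ \prod_{uv\in E}\beta_{u,v}>0. \tag{3}
$$

The second is a collection $\mathbf N'$ of positive tables, of the same shape as $\mathbf N$, with $N'_{v,u,C}(j,i,c)=N'_{u,v,C}(i,j,c)$ and

$$
\sum_{j}N'_{v,u,C}(j,i,c)=N'_{u,C}(i,c),\qquad
\sum_iN'_{u,C}(i,c)=N'_C(c),\qquad
\sum_cN'_C(c)=N'. \tag{4}
$$

We call such a pair $(\beta,\mathbf N')$ *admissible*. The symmetry of the tables is explicit in Meilă and Jaakkola (2000, Theorem 5). CLM use it implicitly, since it is what makes the factors $h^x_{u,v}$ below symmetric.

Given the tree, the parameter vectors are independent and Dirichlet, with joint density

$$
\begin{aligned}
D_E(\Theta;\mathbf N')={}&D(\theta_C;N'_C)\ \prod_cD\big(\theta_{\rho|C}(\cdot,c);N'_{\rho,C}(\cdot,c)\big)\\
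&\times\prod_{u\to v}\prod_{i,c}D\big(\theta_{v|u,C}(\cdot,i,c);N'_{v,u,C}(\cdot,i,c)\big).
\end{aligned} \tag{5}
$$

The *decomposable distribution* with hyperparameters $(\beta,\mathbf N')$ is

$$
P(M\mid\beta,\mathbf N')=\frac1{Z_\beta}\Big(\prod_{uv\in E}\beta_{u,v}\Big)D_E(\Theta;\mathbf N'). \tag{6}
$$

It has total mass one by construction. One may instead regard the $n$ rootings of a tree as distinct structures that share its probability equally. This puts a factor $1/n$ in (6), which passes unchanged through the proof.

### 3.2 Calculating Probabilities

For symmetric edge weights $\tau$, let $Q(\tau)$ be the matrix indexed by $1,\dots,n-1$ with entries

$$
Q_{v,u}(\tau)=-\tau_{u,v}\quad(u\ne v),\qquad Q_{v,v}(\tau)=\sum_{u\in V\setminus\{v\}}\tau_{u,v}.
$$

Families of edge weights are multiplied edge by edge. Empty products and empty determinants equal one.

**Theorem 1 (CLM, section 3.3).** *If the prior over TAN models is decomposable with admissible hyperparameters $(\beta,\mathbf N')$, then every observation $x$ has probability*

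$$
\int P(x\mid M)\,P(M\mid\beta,\mathbf N')\,dM=h_0^x\,\det Q(\beta h^x), \tag{7}
$$

*where*

$$
h_0^x=\frac1{Z_\beta N'}\prod_{v\in V}N'_{v,C}(x),\qquad
h^x_{u,v}=\frac{N'_{v,u,C}(x)}{N'_{u,C}(x)\,N'_{v,C}(x)}. \tag{8}
$$

We prove this in appendix B.2.

### 3.3 Learning from a Dataset

For each table $N'_K$, let

$$
R_K=\prod_{y}\frac{\Gamma\big(N'_K(y)+N_K(y)\big)}{\Gamma\big(N'_K(y)\big)}, \tag{9}
$$

where $y$ runs over the cells of the table.

**Theorem 2 (CLM, section 3.4).** *Take the prior of Theorem 1, and let $\mathcal D$ consist of complete observations, independent given the model. The posterior over structures and parameters is decomposable with hyperparameters $(\beta W,\ \mathbf N'+\mathbf N)$, where*

$$
W_{u,v}=\frac{R_{v,u,C}}{R_{u,C}\,R_{v,C}}. \tag{10}
$$

We prove this in appendix B.3.

### 3.4 Putting the Two Results Together

The averaged classifier applies Theorem 2 to the data. It then evaluates (7), with the updated hyperparameters, for each possible class of a new case, and chooses the most probable class.

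Both steps come from the following identity. Let $\mathbf N'+x$ be obtained from $\mathbf N'$ by adding one to the cell of $x$ in every table, and to the total $N'$.

**Proposition 3.** *For every admissible $(\beta,\mathbf N')$ and every observation $x$, the pair $(\beta h^x,\mathbf N'+x)$ is admissible, and*

$$
P(x\mid M)\;P(M\mid\beta,\mathbf N')\;=\;h_0^x\,Z_{\beta h^x}\;P(M\mid\beta h^x,\mathbf N'+x). \tag{11}
$$

The left side is likelihood times prior. The right side is a constant times a probability density. Hence the constant is the probability of $x$, and the density is the posterior. We prove the identity in appendix B.1.

## 4. Comparison with Earlier Proofs

CLM start from the Dirichlet moment formula for arbitrary counts. For prediction, they encode the observation by indicator exponents, integrate, reduce the resulting Gamma quotients and remove the dependence on the root (their equations 44–62). For learning, they repeat the expansion and regrouping with the counts of the dataset. They then integrate and sum over trees to find the normalizing constant (their equations 63–74).

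Meilă and Jaakkola (2000, section 5) give a briefer account for trees without a class variable, but it too has two calculations. It integrates over the parameters once for the dataset and once more for a new observation. The edge weight printed there (their equation 28) also lacks the analogue of the denominator of (10). That denominator contributes $\prod_vR_{v,C}^{-\deg_E(v)}$, which in general depends on the tree, so a complete calculation has to keep track of it.

Schwaller et al. (2019, sections 3.2 and 4.1) reach the posterior over trees quickly by importing three results of Dawid and Lauritzen (1993). These are the construction of compatible strong hyper Markov laws, the Markov property of their marginal likelihoods, and the marginalization and independence properties of Dirichlet distributions. Their framework also covers Gaussian and copula models, which ours does not. To deduce Theorems 1 and 2 from it, one must still bring in the class, identify the hyper Markov prior with (5), update the parameters and evaluate the local integrals.

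The proof below rearranges a product along a tree only once, and that product consists of $n+1$ ordinary fractions. The only integral evaluated is that of a probability density. No normalizing constant is computed for the dataset, because each update already returns a normalized distribution. The Gamma quotients in (9) enter only at the last step, as a name for $a(a+1)\cdots(a+k-1)$.

## 5. Conclusions

For complete discrete data and a decomposable prior, the prediction formula and the learning rule for TAN are the two factors on the right side of (11). The proof also explains the weight $W_{u,v}$: it is the product of the prediction factors $h^x_{u,v}$ met while reading the dataset, in any order. Determinants play no part in learning, and serve only to evaluate the sum over trees in (3).

## Appendix A. Preliminaries

Both facts in this appendix are classical. We prove them to keep the paper self-contained.

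### A.1 The Matrix Tree Theorem

**Lemma 4.** *For symmetric edge weights $\tau$, we have $\det Q(\tau)=\sum_{E\in\mathcal E}\prod_{uv\in E}\tau_{u,v}=Z_\tau$.*

This is Kirchhoff's theorem. The expansion over parent maps used below is also known; see, for example, Grinberg, Karnik, and Zhang (2016).

**Proof.** Let $e_1,\dots,e_{n-1}$ be the standard basis of $\mathbb R^{n-1}$, and put $e_n=0$. Row $v$ of $Q(\tau)$ is $\sum_{u\ne v}\tau_{u,v}(e_v-e_u)$. By linearity in each row,

$$
\det Q(\tau)=\sum_p\Big(\prod_{v<n}\tau_{p(v),v}\Big)\det\big(e_v-e_{p(v)}\big)_{v<n},
$$

where $p$ chooses a parent $p(v)\in V\setminus\{v\}$ for each $v<n$.

If $p$ has a cycle, the rows on that cycle sum to zero, so the determinant is $0$. Otherwise $p$ is the parent map of a spanning tree rooted at $n$, and each spanning tree arises exactly once. Ordering both rows and columns by distance from $n$ then makes the matrix triangular with unit diagonal, so the determinant is $1$. ∎

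### A.2 Multiplying a Dirichlet Density by a Coordinate

**Lemma 5.** *Let $a$ be a positive vector, and let $a^+$ be obtained from it by adding one to $a_k$. Then*

$$
\theta_k\,D(\theta;a)=\frac{a_k}{a_1+\dots+a_r}\,D(\theta;a^+).
$$

**Proof.** Since $\Gamma(z+1)=z\Gamma(z)$, replacing $a$ by $a^+$ multiplies (2) by $\theta_k(a_1+\dots+a_r)/a_k$. ∎

## Appendix B. Detailed Proofs

### B.1 One Observation

**Proof of Proposition 3.** The factors $h^x_{u,v}$ are positive and symmetric, so $\beta h^x$ is nonnegative, symmetric and satisfies (3). Adding an observation preserves the positivity and symmetry of the tables, and also (4). Thus the new pair is admissible.

The likelihood (1) takes one coordinate from each of $n+1$ distinct probability vectors in (5). Apply Lemma 5 to each of these vectors, using (4) for the denominators. This adds one to the cell of $x$ in every table that occurs in (5), and changes no other cell. Therefore

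$$
P(x\mid M)\,D_E(\Theta;\mathbf N')
=\left[\frac{N'_C(x)}{N'}\cdot\frac{N'_{\rho,C}(x)}{N'_C(x)}\prod_{u\to v}\frac{N'_{v,u,C}(x)}{N'_{u,C}(x)}\right]D_E(\Theta;\mathbf N'+x). \tag{12}
$$

By (8), the fraction for the arc $u\to v$ equals $N'_{v,C}(x)\,h^x_{u,v}$. Every vertex except $\rho$ has exactly one incoming arc, and $\rho$ has none. So the bracket equals

$$
\frac1{N'}\prod_{v\in V}N'_{v,C}(x)\prod_{uv\in E}h^x_{u,v}\;=\;Z_\beta\,h_0^x\prod_{uv\in E}h^x_{u,v}.
$$

Multiplying (12) by $Z_\beta^{-1}\prod_{uv\in E}\beta_{u,v}$ and using (6) on each side gives (11). ∎

### B.2 Calculating Probabilities

**Proof of Theorem 1.** Integrate (11) over $M$. The density on the right has mass one, which leaves $h_0^xZ_{\beta h^x}$. By Lemma 4 this is $h_0^x\det Q(\beta h^x)$. ∎

### B.3 Learning from a Dataset

**Proof of Theorem 2.** By (11) and Bayes' rule, observing $x$ turns the decomposable distribution with hyperparameters $(\beta,\mathbf N')$ into the one with hyperparameters $(\beta h^x,\mathbf N'+x)$. The observations are independent given $M$, so we may condition on them one after another. The posterior is therefore decomposable, with tables $\mathbf N'+\mathbf N$. Its weight on $uv$ is $\beta_{u,v}$ times the product of the successive factors $h^x_{u,v}$, each computed from the tables as they stand just before $x$ is added.

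Each such factor reads one cell from each of three tables. A cell with initial value $a$, in which $k$ observations fall, is read with the values $a,a+1,\dots,a+k-1$. Their product is $\Gamma(a+k)/\Gamma(a)$. Hence the values read from table $K$ multiply to $R_K$, and by (8) the successive factors multiply to $R_{v,u,C}/(R_{u,C}R_{v,C})=W_{u,v}$. ∎
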